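# A Short Proof of the Orders of Non-Linear Widths and $n$-Term Approximation for Classes of Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

We give a short proof of Dinh Dung's theorem on the asymptotic orders in $L_q$ of six non-linear $n$-widths, and of $n$-term approximation by the de la Vallée Poussin dictionary, for the unit balls of the periodic Sobolev and Besov spaces $\mathbf W^A_p$ and $\mathbf B^A_{p,\theta}$ of mixed smoothness. It is assumed that $1<p,q<\infty$, $2\le\theta\le\infty$, and that the smoothness exponent $r$ determined by $A$ exceeds $\max\{0,1/p-1/q,1/p-1/2\}$. This includes the original range. All upper bounds come from one explicit continuous algorithm with a single threshold. The lower bounds come from one family of test functions, by the Borsuk–Ulam theorem and by a rank estimate for a Hankel matrix.

## 1. INTRODUCTION

Let $X$ be a Banach space and $\Phi=\{\varphi_k\}$ an at most countable family in $X$. Write $\mathbf M_n(\Phi)$ for the set of linear combinations of at most $n$ elements of $\Phi$. The best $n$-term approximation of $W\subset X$ is
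$$\sigma_n(W,\Phi,X):=\sup_{f\in W}\ \inf_{g\in \mathbf M_n(\Phi)}\|f-g\|.$$
Let $\mathbf M_n\subset l_\infty$ consist of the sequences with at most $n$ non-zero entries, and put $R_\Phi(x):=\sum x_k\varphi_k$ for $x\in\mathbf M_n$.

Non-linear widths arise when the approximant must depend continuously on $f$. The six widths studied in [5] have the form
$$\inf_{G,R}\ \sup_{f\in W}\|f-R(G(f))\|,$$
where $G$ is continuous on $W$ and the following pairs are admitted.

- For $\alpha_n(W,X)$: $G$ maps into $\mathbf M_n$, and $R=R_\Phi$ with $\Phi$ bounded.
- For $\beta_n(W,X)$ and $\delta_n(W,X)$: $G$ maps into $\mathbf M_n$ and $\mathbf R^n$, respectively, and $R$ is any continuous mapping from that set into $X$.
- For $\tau_n(W,X)$: $R$ is the identity and $G$ maps into some $\mathbf M_n(\Phi)$, where $\Phi$ is bounded and meets each finite dimensional subspace in a finite set. For $\tau'_n(W,X)$, the family $\Phi$ must be finite.
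- For the Alexandroff width $a_n(W,X)$: $R$ is the identity and $G$ maps into a complex (a finite polyhedron) in $X$ of dimension at most $n$.

We let $\gamma_n$ stand for any of them.

Functions are complex-valued and defined on the torus $\mathbf T^d$, whose measure is normalized to 1. We put $|x|:=\sum_j|x_j|$, and take products and powers such as $sh$ and $2^k$ coordinatewise. The constants in $\ll$ and $\asymp$ depend only on $d,A,p,q,\theta$ and on fixed auxiliary exponents.

For $m\in\mathbf N^d$, the de la Vallée Poussin kernel $V_m$ is given by
$$\hat V_m(\xi)=\prod_{j=1}^d v(\xi_j/m_j),\qquad v(t):=\min\{1,(2-|t|)_+\}.$$
For $k\in\mathbf Z^d_+$ let $h^k:=(\pi/3)2^{-k}$ and $Q_k:=\{s\in \mathbf Z^d_+: s_j<6\cdot 2^{k_j}\}$. The dictionary $\mathbf V$ is the bounded family
$$\varphi^k_s:=2^d|Q_k|^{-1}V_{2^{k+1}}(\cdot-sh^k),\qquad k\in\mathbf Z^d_+,\ s\in Q_k .$$

Fix a finite set $A\subset\mathbf R^d$, and let $S(x):=\max_{\alpha\in A}(\alpha,x)$ and $A^o_+:=\{x\in\mathbf R^d_+:S(x)\le1\}$. Define $r$ and $\nu$ by
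$$1/r:=\sup\{|x|:x\in A_+^o\},\qquad \nu:=\dim\{x\in A^o_+:|x|=1/r\}.$$
Our assumptions are
$$1<p,q<\infty,\qquad 2\le\theta\le\infty,\qquad r>\max\{0,\ 1/p-1/q,\ 1/p-1/2\}.\tag{1}$$
Let $\mathbf{SB}^A_{p,\theta}$ and $\mathbf{SW}^A_p$ be the unit balls of the Besov and Sobolev spaces of functions having every mixed smoothness $\alpha\in A$ (see Section 3). Under (1) we prove, for $n\ge2$,
$$\gamma_n(\mathbf{SB}^A_{p,\theta},L_q)\asymp\sigma_n(\mathbf{SB}^A_{p,\theta},\mathbf V,L_q)\asymp (n/\log^\nu n)^{-r}(\log^\nu n)^{1/2-1/\theta},\tag{2}$$
$$\gamma_n(\mathbf{SW}^A_{p},L_q)\asymp\sigma_n(\mathbf{SW}^A_{p},\mathbf V,L_q)\asymp (n/\log^\nu n)^{-r}.\tag{3}$$
These orders are attained by an explicit, positive homogeneous, continuous algorithm.

These are the main results of Dinh Dung [5, Theorems 1 and 3]. The smoothness condition there is $\mu(A)>d\max\{0,1/p-1/q,1/p-1/2\}$. Here $\mu(A)$ is the supremum (misprinted in [5] as an infimum) of those $t$ for which $\operatorname{conv}(A\cup\{0\})$ contains $t$ times each coordinate vector. Every $x\in A^o_+$ satisfies $x_j\le1/\mu(A)$. Hence $r\ge\mu(A)/d$, and that condition implies the one in (1).

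The proof in [5] starts from the widths of finite dimensional balls, distributes the $n$ terms among dyadic blocks, and establishes two estimates in mixed-norm sequence spaces. Its lower bounds use comparison and product inequalities for widths, a second upper estimate, and a lemma of Kashin and Temlyakov [10]. None of these steps is needed here. The intermediate results of [5] on errors in Besov norms (Theorems 2 and 4 there) are neither used nor reproved. Apart from the Borsuk–Ulam theorem and elementary analysis, we use only the classical facts stated at the beginning of Section 3. The Sobolev and Besov classes are treated together, without a division into cases according to $p$ and $q$.

Several ingredients come from earlier work. Orders of the form (2)–(3) for best approximation by wavelet-type bases were obtained by Temlyakov [15] and by Hansen and Sickel [9]; see the survey [6, Chapter 7]. The use of Lizorkin–Triebel sequence spaces for this purpose is found in [8, 9]. Our Lemma 1 combines a Calderón-type factorization [1] with the shrinking of coefficients used to obtain continuity in [14, 3]. The Borsuk–Ulam theorem was applied to $\delta_n$ in [2], and the odd mapping in Lemma 3 is essentially that of Siegel [13], who treated isotropic classes. The two sums in Lemma 4 were estimated in [4]; we include a proof. Bounding non-linear approximation from below by the rank of a Hankel matrix is a classical idea in rational approximation, based on Kronecker's theorem (see [12]). What Section 5 adds is a choice of rows and columns that works for all scales of $\mathbf V$ at once.

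Section 2 contains the thresholding lemma and the topological lemmas. Section 3 deals with the function spaces. The widths are estimated in Section 4, and the best $n$-term approximation in Section 5.

## 2. THRESHOLDING AND ODD MAPPINGS IN SPACES OF SEQUENCES

For a family of functions we write
$$\|\{f_k\}\|_p:=\Big\|\Big(\sum_k|f_k|^2\Big)^{1/2}\Big\|_p.$$
For each $k$, the boxes $I_{k,s}:=\prod_j[s_jh^k_j,(s_j+1)h^k_j)$, $s\in Q_k$, have measure $1/|Q_k|$ and partition $\mathbf T^d$. The mean of a function $b$ over $I_{k,s}$ is denoted by $\langle b\rangle_{k,s}$.

The next lemma keeps the coefficients whose share in a certain norm exceeds $1/N$.

**LEMMA 1.** *Let $1<p<q<\infty$, $\varepsilon=1/p-1/q$, $1/\rho=1/2+\varepsilon$, and suppose that $\rho<p$. Let $\Lambda\subset\mathbf Z^d_+$ be finite and $N\in\mathbf N$. Given $c=\{c_{k,s}\}_{k\in\Lambda,s\in Q_k}$, let $a_k$ be the step function equal to $|Q_k|^\varepsilon|c_{k,s}|$ on $I_{k,s}$, and put*
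$$F:=\Big(\sum_{k\in\Lambda}a_k^\rho\Big)^{1/\rho},\qquad \omega_{k,s}:=\int_{I_{k,s}}a_k^\rho F^{p-\rho},\qquad c^*_{k,s}:=c_{k,s}\Big(1-\frac{\|F\|_p^p}{N\omega_{k,s}}\Big)_+,$$
*with $c^*_{k,s}:=0$ if $c_{k,s}=0$. Then $c\mapsto c^*$ is continuous and positive homogeneous, and $c^*$ has at most $N$ non-zero entries. Moreover, there are functions $b_k\ge0$ such that*
$$|c_{k,s}-c^*_{k,s}|\le\langle b_k\rangle_{k,s},\qquad \|\{b_k\}\|_q= N^{-\varepsilon}\|F\|_p .$$

*Proof.* Homogeneity is clear. Where $c_{k,s}\neq0$ we have $\omega_{k,s}>0$, so $c^*_{k,s}$ is continuous there. At the other points, continuity follows from $|c^*_{k,s}|\le|c_{k,s}|$. Put $\lambda:=\|F\|^p_p/N$. Since $\sum\omega_{k,s}=N\lambda$, at most $N$ of the $\omega_{k,s}$ exceed $\lambda$.

Let $w_k:=a_k^\rho F^{p-\rho}$ and $b_k:=\lambda^\varepsilon a_kw_k^{-\varepsilon}$, with $b_k:=0$ where $a_k=0$. If $c_{k,s}\ne0$, then $a_k$ is a positive constant on $I_{k,s}$. As $0<\varepsilon<1$, Jensen's inequality for $t^{-\varepsilon}$ gives
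$$|c_{k,s}-c^*_{k,s}|=|c_{k,s}|\min\Big\{1,\frac\lambda{\omega_{k,s}}\Big\}\le|c_{k,s}|\Big(\frac\lambda{\omega_{k,s}}\Big)^\varepsilon=\lambda^\varepsilon a_k\langle w_k\rangle_{k,s}^{-\varepsilon}\le\langle b_k\rangle_{k,s}.$$
From $\rho\varepsilon=1-\rho/2$ and $p\varepsilon=1-p/q$ we get $b_k=\lambda^\varepsilon a_k^{\rho/2}F^{p/q-\rho/2}$. Thus $(\sum b_k^2)^{1/2}=\lambda^\varepsilon F^{p/q}$, whose $L_q$-norm is $\lambda^\varepsilon\|F\|_p^{p/q}=N^{-\varepsilon}\|F\|_p$. ∎

Call a subset of a Banach space an *$m$-set* if it is covered by countably many real linear subspaces of dimension at most $m$. In the definition of each of the six widths $\gamma_n$, the range of $G$ is a $2n$-set. This observation lets us treat them together.

**LEMMA 2.** *For every $m$-set $Z$ in a Banach space $X$ there is a bounded real linear operator $L:X\to\mathbf R^{2m}$ which is injective on $Z$.*

*Proof.* Let $E$ be the sum of two of the covering subspaces, so that $\dim E\le2m$. The injective operators are open and dense in $\mathcal L(E,\mathbf R^{2m})$. By the Hahn–Banach theorem, the restriction map from $\mathcal L(X,\mathbf R^{2m})$ to this space is onto, and hence open. So the operators injective on $E$ are open and dense in $\mathcal L(X,\mathbf R^{2m})$. By Baire's theorem, some $L$ is injective on each of the countably many $E$. ∎

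**LEMMA 3.** *Let $N>2m$, and let $G$ map the cube $[-1,1]^N$ continuously into an $m$-set. Then $G(y)=G(-y)$ for some $y$ with at least $N-2m$ coordinates equal to $\pm1$.*

*Proof.* For $z$ in the unit sphere of $\mathbf R^{2m+1}$, the polynomial $P_z(t):=\sum_{j=0}^{2m}z_jt^j$ has at most $2m$ zeros. Hence the $(2m+1)$-th smallest of the numbers $|P_z(1)|,\dots,|P_z(N)|$, say $\kappa(z)$, is positive. The mapping
$$y_t(z):=\frac{P_z(t)}{\max\{|P_z(t)|,\kappa(z)\}},\qquad t=1,\dots,N,$$
into the cube is continuous and odd, and at least $N-2m$ coordinates of $y(z)$ are $\pm1$. Take $L$ from Lemma 2. By the Borsuk–Ulam theorem, the continuous mapping $z\mapsto LG(y(z))\in\mathbf R^{2m}$ takes equal values at some pair $\pm z$. ∎

## 3. SOBOLEV AND BESOV SPACES AND AUXILIARY ESTIMATES

For $k\in\mathbf Z^d_+$, let $\delta_kf$ be the part of the Fourier series of $f$ with frequencies in the block
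$$P_k:=\{\xi\in\mathbf Z^d:\lfloor2^{k_j-1}\rfloor\le|\xi_j|<2^{k_j},\ j=1,\dots,d\}.$$
We use the norms in their usual dyadic form
$$\|f\|_{\mathbf W^A_p}=\|\{2^{S(k)}\delta_kf\}\|_p,\qquad \|f\|_{\mathbf B^A_{p,\theta}}=\Big(\sum_k\big(2^{S(k)}\|\delta_kf\|_p\big)^\theta\Big)^{1/\theta},\tag{4}$$
with a supremum if $\theta=\infty$.

These are equivalent to the norms defined by mixed derivatives and differences. For a single $\alpha$ and for $f$ with zero mean in each variable, this is the classical representation theorem, with $(\alpha,k)$ in place of $S(k)$; see [6, Section 3.3]. A general $f$ is a sum of $2^d$ components, each depending on a subset of the variables and having zero mean in each of them. The smoothness conditions are imposed on each component in its own variables, which is the convention underlying [5, Section 3]. Summation over $\alpha\in A$ gives (4), because $\sum_{\alpha\in A}2^{(\alpha,k)}\asymp2^{S(k)}$.

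We need four classical facts, in which $1<p<\infty$.

- *The Littlewood–Paley theorem* [11]: $\|f\|_p\asymp\|\{\delta_kf\}\|_p$.
- *Nikol'skii's inequality* [11]: $\|\delta_kf\|_q\ll2^{(1/p-1/q)|k|}\|\delta_kf\|_p$ for $q\ge p$.
- *The Marcinkiewicz theorem* [16, Chapter XV]: a sequence on $\mathbf Z$ whose values, and whose variations on dyadic intervals, are bounded by $C$ is a Fourier multiplier on $L_p(\mathbf T)$ of norm $\ll C$. By Fubini's theorem, tensor products of such sequences are multipliers on $L_p(\mathbf T^d)$.
- *The Fefferman–Stein inequality* [7], applied in each variable: $\|\{Mf_k\}\|_p\ll\|\{f_k\}\|_p$, where $M$ is the composition of the $d$ univariate Hardy–Littlewood maximal operators.

For $l\in\mathbf N$ put $\Gamma_l:=\{k\in\mathbf Z^d_+:S(k)\le rl\}$.

**LEMMA 4.** *Let $0<\varepsilon<r$ and $\eta>0$. Then*
$$\sum_{k\in\Gamma_l}2^{|k|}\ll2^ll^\nu,\qquad\sum_{k\notin\Gamma_l}2^{-\eta(S(k)-\varepsilon|k|)}\ll2^{-\eta(r-\varepsilon)l}\,l^\nu.\tag{5}$$
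*There is also a set $\Delta_l\subset\mathbf Z^d_+$ with $|\Delta_l|\asymp l^\nu$ on which $|k|=l$ and $S(k)\le rl+O(1)$.*

*Proof.* By the definitions of $r$ and $\nu$, the function $u(x):=S(x)-r|x|$ is non-negative on $\mathbf R^d_+$, and its zeros in the simplex $\{x\in\mathbf R^d_+:|x|=1\}$ form a $\nu$-dimensional convex polytope $\Omega$. Split the simplex into finitely many convex polytopes on which $u$ is linear. The inequality $\operatorname{dist}(x,\Omega)\ll u(x)$ holds at their finitely many vertices. It therefore holds on the whole simplex, since the distance is a convex function. By homogeneity, $\operatorname{dist}(k,|k|\Omega)\ll u(k)$.

For $j\in\mathbf N$ consider the shell $j-1<S(k)/r\le j$. There $0\le j-|k|\le u(k)/r+1$, so $\operatorname{dist}(k,j\Omega)\ll u(k)+1$. As $j\Omega$ is covered by $\ll j^\nu$ unit balls, the shell contains $\ll j^\nu t^d$ points with $u(k)\le t$, for $t\ge1$. Thus, for each fixed $\zeta>0$, the sum of $2^{-\zeta u(k)}$ over the shell is $\ll j^\nu$. Now (5) follows by summing over $j$, since
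$$|k|=\frac{S(k)}r-\frac{u(k)}r,\qquad S(k)-\varepsilon|k|=(r-\varepsilon)\frac{S(k)}r+\varepsilon\frac{u(k)}r .$$

Finally, choose $\asymp l^\nu$ points of $l\Omega$ at mutual $l_\infty$-distances at least 2. Round the coordinates of each point up or down so that their sum remains $l$. The resulting points are distinct, and they form a suitable $\Delta_l$ because $S$ is Lipschitz. ∎

The elements of $\mathbf V$ have non-zero mean. To obtain a square function estimate we pass to differences of neighbouring elements. Let $\psi_k$ be the result of applying to $V_{2^{k+1}}$ the backward difference with step $h^k_j$ in every variable $x_j$ with $k_j>0$. Then
$$\psi^k_s:=|Q_k|^{-1}\psi_k(\cdot-sh^k)\in\mathbf M_{2^d}(\mathbf V),\qquad s\in Q_k.$$
The $j$th factor of $\hat\psi_k(\xi)$ is $v(\xi_j/2)$ if $k_j=0$, and $\chi(2^{-k_j}\xi_j)$ otherwise, where
$$\chi(t):=(1-e^{-i\pi t/3})\,v(t/2).$$
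The function $\chi$ is Lipschitz, vanishes at $0$ and outside $(-4,4)$, and satisfies $|\chi(t)|\ge1/2$ for $1/2\le|t|\le1$. So we may define an operator $T$ and coefficients $c_{k,s}(f)$ by
$$\widehat{Tf}(\xi):=\hat f(\xi)/\hat\psi_k(\xi)\quad(\xi\in P_k),\qquad c_{k,s}(f):=(\delta_kTf)(sh^k).$$
Let $c_k(f)$ be the step function equal to $c_{k,s}(f)$ on $I_{k,s}$.

**LEMMA 5.** *Let $1<p<\infty$. For $f\in L_p$,*
$$\delta_kf=\sum_{s\in Q_k}c_{k,s}(f)\psi^k_s,\qquad\|\{c_k(f)\}\|_p\ll\|f\|_p.\tag{6}$$
*If finitely many numbers $e_{k,s}$ satisfy $|e_{k,s}|\le\langle b_k\rangle_{k,s}$ with functions $b_k\ge0$, then*
$$\Big\|\sum_{k,s}e_{k,s}\psi^k_s\Big\|_p\ll\|\{b_k\}\|_p.\tag{7}$$

*Proof.* We have $\delta_kf(x)=\int(\delta_kTf)(y)\psi_k(x-y)\,dy$. The integrand has degree less than $5\cdot2^{k_j}$ in $y_j$, so its integral equals its mean over the points $sh^k$, $s\in Q_k$. This is the identity in (6).

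Let $t_k$ be trigonometric polynomials of degree at most $2^{k_j+2}$ in $x_j$, and let $t_k^\sharp$ equal $t_k(sh^k)$ on $I_{k,s}$. Then $t_k=t_k*V_{2^{k+2}}$. The univariate kernel satisfies $|V_m(t)|\ll m(1+m|t|)^{-2}$ for $|t|\le\pi$, and this majorant changes by a bounded factor under shifts of size $O(1/m)$. Hence $|t^\sharp_k|\ll Mt_k$, and the Fefferman–Stein inequality gives
$$\|\{t^\sharp_k\}\|_p\ll\|\{t_k\}\|_p.\tag{8}$$
The operator $T$ is bounded on $L_p$ by the Marcinkiewicz theorem, because $1/\chi$ is bounded and Lipschitz on $1/2\le|t|\le1$. Thus (8) with $t_k=\delta_kTf$ and the Littlewood–Paley theorem give the inequality in (6).

For (7), let $\|g\|_{p'}\le1$, where $1/p+1/p'=1$, and put $t_k:=\psi_k(-\cdot)*g$. Then $\int g\psi^k_s=|Q_k|^{-1}t_k(sh^k)$, so by Hölder's inequality and (8),
$$\Big|\int g\sum_{k,s}e_{k,s}\psi^k_s\Big|\le\int\sum_kb_k|t_k^\sharp|\ll\|\{b_k\}\|_p\,\|\{t_k\}\|_{p'} .$$
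Uniformly in the signs, $\sum_{\kappa\ge1}\pm\chi(2^{-\kappa}t)$ is bounded and has derivative $O(1/|t|)$. The Marcinkiewicz theorem therefore gives $\|\sum_k\epsilon_{1,k_1}\cdots\epsilon_{d,k_d}t_k\|_{p'}\ll1$ for all signs $\epsilon_{j,\kappa}$. Averaging over the signs, with Khintchine's inequality in each index, yields $\|\{t_k\}\|_{p'}\ll1$. ∎

## 4. NON-LINEAR WIDTHS OF THE SOBOLEV AND BESOV CLASSES

From now on $Y$ is $\mathbf B^A_{p,\theta}$ or $\mathbf W^A_p$, and $W$ is its unit ball. In the Sobolev case we set $\theta:=2$. The right-hand sides of (2) and (3) then both become
$$E(n):=(n/\log^\nu n)^{-r}(\log^\nu n)^{1/2-1/\theta},$$
and
$$E(n)\asymp2^{-rl}l^{\nu(1/2-1/\theta)}\qquad\text{whenever } n\asymp2^ll^\nu.\tag{9}$$

**THEOREM 1.** *Assume (1). Then for each of the six widths and $n\ge2$,*
$$\gamma_n(W,L_q)\asymp E(n).$$
*Moreover, formula (11) below defines a positive homogeneous continuous mapping $G^*:Y\to\mathbf M_n$ such that*
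$$\sup_{f\in W}\|f-R_{\mathbf V}(G^*(f))\|_q\ll E(n).\tag{10}$$

*Proof. The algorithm.* Choose $\varepsilon$ with
$$\max\{0,1/p-1/q,1/p-1/2\}<\varepsilon<\min\{r,1/p\}.$$
Increasing $q$ only strengthens (10), so in proving it we may assume $1/q=1/p-\varepsilon$. Put $1/\rho:=1/2+\varepsilon$, so that $\rho<\min\{p,2\}$. Fix an integer $K$ with $K(r-\varepsilon)>r$.

Given $l$, apply Lemma 1 to the coefficients $c_{k,s}(f)$, with $\Lambda:=\Gamma_{Kl}\setminus\Gamma_l$ and $N:=2^ll^\nu$. Set
$$\mathcal S(f):=\sum_{k\in\Gamma_l}\sum_{s\in Q_k}c_{k,s}(f)\psi^k_s+\sum_{k\in\Lambda}\sum_{s\in Q_k}c^*_{k,s}(f)\psi^k_s.\tag{11}$$
Expanding the differences $\psi^k_s$ gives $\mathcal S(f)=R_{\mathbf V}(G^*(f))$. By (5), $G^*(f)$ has at most $C_02^ll^\nu$ non-zero entries, for a constant $C_0$. The mapping $G^*$ is positive homogeneous. It is a continuous function of finitely many Fourier coefficients of $f$, so it is continuous even in the $L_1$-norm. Take the largest $l$ with $C_02^ll^\nu\le n$. For the finitely many $n$ with no such $l$, take $G^*=0$.

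*The error.* Let $f\in W$. Then $\|\delta_kf\|_p\le2^{-S(k)}$, so Nikol'skii's inequality and (5) show that $W$ is bounded in $L_q$ and that
$$\sum_{k\notin\Gamma_{Kl}}\|\delta_kf\|_q\ll2^{-(r-\varepsilon)Kl}l^\nu\ll2^{-rl}.$$
Together with (6), Lemma 1 and (7) in $L_q$, this gives
$$\|f-\mathcal S(f)\|_q\ll N^{-\varepsilon}\|F\|_p+2^{-rl}.\tag{12}$$

To estimate $F$, write $a_k\asymp2^{-(S(k)-\varepsilon|k|)}g_k$ with $g_k:=2^{S(k)}|c_k(f)|$, $k\in\Lambda$. Put $1/\eta:=1/\rho-1/\theta>0$ and
$$J:=\Big(\sum_{k\notin\Gamma_l}2^{-\eta(S(k)-\varepsilon|k|)}\Big)^{1/\eta}.$$
In the Sobolev case, use Hölder's inequality pointwise. Then apply (6) to $\sum_{k\in\Lambda}2^{S(k)}\delta_kf$, whose $L_p$-norm is $\ll1$ by the Littlewood–Paley theorem. This gives
$$\|F\|_p\ll J\,\|\{g_k\}\|_p\ll J.$$
In the Besov case, the triangle inequality in $L_{p/\rho}$, Hölder's inequality, and (6) applied to each $\delta_kf$ give
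$$\|F\|_p\le\Big(\sum_k\|a_k\|_p^\rho\Big)^{1/\rho}\ll J\Big(\sum_k\|g_k\|^\theta_p\Big)^{1/\theta}\ll J.$$
Finally, by (5),
$$N^{-\varepsilon}J\ll(2^ll^\nu)^{-\varepsilon}\,2^{-(r-\varepsilon)l}\,l^{\nu(1/2+\varepsilon-1/\theta)}=2^{-rl}l^{\nu(1/2-1/\theta)}.$$
Now (12) and (9) prove (10).

*Upper bounds for the widths.* The algorithm uses a finite subfamily of $\mathbf V$, and $R_{\mathbf V}$ is continuous on $\mathbf M_n$. So (10) bounds $\alpha_n,\beta_n,\tau_n$ and $\tau'_n$.

The closure $Z$ of $\mathcal S(W)$ is a compact subset of a finite union of subspaces of real dimension at most $2n$. It is thus contained in a polyhedron of dimension at most $2n$, whence $a_{2n}\ll E(n)$.

Let $L:L_q\to\mathbf R^{4n}$ be given for $Z$ by Lemma 2. The inverse of $L|_Z$ is continuous by compactness. By Tietze's theorem it extends to a continuous mapping $R$ from $\mathbf R^{4n}$ into the finite dimensional span of $Z$. Since $\mathcal S=R\circ(L\circ\mathcal S)$ on $W$, we get $\delta_{4n}\ll E(n)$. As the widths are non-increasing and $E(4n)\asymp E(n)$, all the upper bounds follow.

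*Test functions.* We return to an arbitrary $1<q<\infty$ and choose $l$ and $N$ anew. Let $l\in\mathbf N$ be the least number for which
$$N:=2^lD\ge2\cdot32^dn,\qquad D:=|\Delta_l|.\tag{13}$$
(The size of the constant matters only in Section 5.) Then $D\asymp l^\nu$ and $n\asymp2^ll^\nu$. The index set
$$I:=\{(k,s):k\in\Delta_l,\ s\in\mathbf Z^d_+,\ s_j<2^{k_j}\}$$
has $N$ elements.

The Fejér kernel $\big(\sin(mt/2)/(m\sin(t/2))\big)^2$ is non-negative and has degree $m-1$. It equals 1 at $0$ and vanishes at the other points $2\pi s/m$ of $\mathbf T$, and its $m$ translates by these points sum to 1. Let $\mathcal K_k$ be the tensor product of these kernels with $m=2^{k_j}$. For $y\in[-1,1]^I$ put
$$f^y(x):=\sum_{k\in\Delta_l}e^{i(9\cdot2^k,x)}t_k(x),\qquad t_k:=\sum_sy_{k,s}\,\mathcal K_k(\cdot-2\pi s2^{-k}).$$
Here $|t_k|\le1$, and the $k$th term of $f^y$ has its spectrum in $P_{k+(4,\dots,4)}$. By (4) and the Littlewood–Paley theorem,
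$$\|f^y\|_Y\le B:=C_12^{rl}D^{1/\theta},\qquad\|f^y\|_{q'}\ll D^{1/2},\tag{14}$$
with a constant $C_1$.

The integral of $|t_k|^2$ equals its mean over the uniform grid with $2^{k_j+1}$ points in $x_j$. This grid contains the points $2\pi s2^{-k}$, where $t_k=y_{k,s}$. Therefore
$$\|f^y\|_2^2=\sum_{k}\|t_k\|_2^2\ge2^{-l-d}\sum_{(k,s)\in I}y_{k,s}^2.\tag{15}$$

*Lower bounds for the widths.* Let $(G,R)$ be admissible for $\gamma_n$. Apply Lemma 3 with $m=2n$ to the mapping $y\mapsto G(f^y/B)$. We obtain a point $y$ with at least $N-4n\ge N/2$ coordinates $\pm1$, such that the two functions $\pm f^y/B\in W$ have the same approximant. For one of them the error is at least $\|f^y\|_q/B$. By Hölder's inequality, (14), (15) and (9),
$$\frac{\|f^y\|_q}B\ge\frac{\|f^y\|_2^2}{B\,\|f^y\|_{q'}}\gg\frac{D^{1/2}}B\asymp E(n).\qquad∎$$

## 5. BEST $n$-TERM APPROXIMATION OF THE SOBOLEV AND BESOV CLASSES

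**THEOREM 2.** *Assume (1). Then $\sigma_n(W,\mathbf V,L_q)\asymp E(n)$ for $n\ge2$.*

We keep $l,D,N,I$ and $B$ as in (13)–(14). A single test function suffices, namely the one with all $y_{k,s}=1$:
$$f^*(x):=\sum_{k\in\Delta_l}e^{i(9\cdot2^k,x)}.$$
For $\iota=(k,s)\in I$ put $a^\iota:=4\cdot2^k+s$ and $b^\iota:=5\cdot2^k-s$. The $j$th coordinates of both lie in $[4\cdot2^{k_j},5\cdot2^{k_j}]$. With a function $g$ we associate the $N\times N$ Hankel matrix
$$H(g):=\big(\hat g(a^\iota+b^{\iota'})\big)_{\iota,\iota'\in I}.$$

**LEMMA 6.** *$H(f^*)$ is the identity matrix, and $\operatorname{rank}H(\varphi)\le32^d$ for every $\varphi\in\mathbf V$.*

*Proof.* The diagonal entries of $H(f^*)$ equal 1. Suppose that $a^{(k,s)}+b^{(k',s')}=9\cdot2^{k''}$ with $k''\in\Delta_l$. Then for every $j$,
$$8\cdot2^{(k_j+k'_j)/2}\le4(2^{k_j}+2^{k'_j})\le9\cdot2^{k''_j},$$
so $k_j+k_j'\le2k''_j$. Since $|k|=|k'|=|k''|$, equality holds for every $j$. If $k_j\ne k'_j$, the middle expression would then be at least $10\cdot2^{k''_j}$, which is impossible. Hence $k=k'=k''$ and $s=s'$.

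For $\varphi\in\mathbf V$ we have $\hat\varphi(\xi)=Ce^{-i(\xi,x^0)}\prod_jv(\xi_j/m_j)$, where each $m_j$ is a power of 2. The exponential only rescales the rows and columns of $H(\varphi)$. Rank is submultiplicative under entrywise products. So it is enough to show that each matrix $\big(v((a^\iota_j+b^{\iota'}_j)/m_j)\big)$ has rank at most 32.

Each of the numbers $a^\iota_j/m_j$ and $b^{\iota'}_j/m_j$ belongs to one of the intervals
$$[0,5/16],\qquad[1/2,5/8],\qquad[1,5/4],\qquad[2,\infty).$$
The sum of any two of these intervals lies in $[0,1]$, $[1,2]$ or $[2,\infty)$, on each of which $v$ is affine. The matrix thus splits into at most 16 blocks of rank at most 2. ∎

*Proof of Theorem 2.* The upper bound is (10). For the lower bound we may assume $q\le2$. Since $f^*/B\in W$ and $D^{1/2}/B\asymp E(n)$, it suffices to prove that
$$\|f^*-g\|_q\gg D^{1/2}\qquad\text{for all } g\in\mathbf M_n(\mathbf V).$$

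Let $U$ be the orthogonal projection onto $\ker H(g)$, and put
$$w(x):=\sum_{\iota,\iota'\in I}U_{\iota'\iota}\,e^{-i(a^\iota+b^{\iota'},x)}.$$
By Lemma 6 and (13),
$$2^{l-1}D\le N-32^dn\le\operatorname{tr}U=\operatorname{tr}\big(H(f^*-g)U\big)=\int(f^*-g)w\le\|f^*-g\|_q\|w\|_{q'}.$$
It remains to show that $\|w\|_{q'}\ll2^lD^{1/2}$.

Write $w=\sum_{k,k'\in\Delta_l}w_{k,k'}$ according to the first components of $\iota$ and $\iota'$, and put $z:=k'-k$. The coefficients in the sum defining $w_{k,k'}$ form a $2^l\times2^l$ matrix of operator norm at most 1. Hence $\|w_{k,k'}\|_\infty\le2^l$, and the squares of their moduli sum to at most $2^l$. Each frequency occurs in this sum at most $\prod_j2^{\min\{k_j,k'_j\}}=2^{l-|z|/2}$ times. So $\|w_{k,k'}\|^2_2\le2^{2l-|z|/2}$ by the Cauchy–Schwarz inequality. As $q'\ge2$,
$$\|w_{k,k'}\|_{q'}\le\|w_{k,k'}\|_\infty^{1-2/q'}\|w_{k,k'}\|_2^{2/q'}\le2^{l-|z|/(2q')}.$$

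The spectrum of $w_{k,k'}$ lies in the single block $P_\kappa$, where $\kappa_j=k_j+4$ if $z_j=0$, and $\kappa_j=\max\{k_j,k'_j\}+3$ otherwise. For fixed $z$ the difference $\kappa-k$ is constant, so different $k$ give different blocks. The Littlewood–Paley theorem and the triangle inequality in $L_{q'/2}$ now yield
$$\|w\|_{q'}\ll\sum_{z\in\mathbf Z^d}\Big(\sum_{k:\ k,\,k+z\in\Delta_l}\|w_{k,k+z}\|_{q'}^2\Big)^{1/2}\le2^lD^{1/2}\sum_{z\in\mathbf Z^d}2^{-|z|/(2q')}\ll2^lD^{1/2}.\qquad∎$$

**Example.** Let $A=\{\alpha\}$, where $\alpha$ has positive coordinates. Then $r=\min_j\alpha_j$, and $\nu+1$ is the number of coordinates equal to $r$. Under (1), the orders (2)–(3) hold for these classes. They also hold for the subclasses of functions with zero mean in each variable, since all the test functions $f^y$ have this property.
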